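\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}

\title{Market Segmentation and the Reach of Market Power in Bertrand Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bertrand competition with homogeneous goods, zero costs and bounded willingness to pay when each consumer compares only some of the firms. Under any market segmentation profile, a firm's equilibrium profit is exponentially small in an explicit measure of its distance from captive consumers, and the exponent is best possible. On a chain of equal markets with a common willingness to pay, the highest profit $r$ steps from the captives is $(0.7569\ldots+o(1))^r$ under private segmentation, but of order $(0.6180\ldots)^r$ under public segmentation or none. With infinitely many firms and no captives, a bound on the growth of markets forces zero profit under every segmentation if and only if it satisfies the Denjoy--Carleman condition.

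\medskip
\noindent\emph{Keywords:} Bertrand Competition, Market Segmentation, Captive Consumers, Networks
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Firms that hold different data sort the same consumers into different segments. \citet{XZZ} ask whether this can soften Bertrand competition. They show that it cannot when firms are finite in number, willingness to pay is bounded, and every consumer compares all the firms.

In a large economy, consumers compare only a few firms and markets overlap. A firm may face a rival for each of its customers, but that rival has other rivals, and somewhere along the chain a firm has captive consumers. The captives support a high price, which shelters the next firm, which shelters the one after it.\footnote{\citet{BLN} study this mechanism when each firm charges one price to all its consumers.} The question then becomes quantitative. How far does market power travel, and how much farther can segmentation carry it?

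We answer this for zero costs and bounded willingness to pay. Suppose the mass of consumers within $k$ steps of a firm is bounded by a sequence that grows by the factor $b_k$ at step $k$, with $b_k$ nondecreasing. Then each step between the firm and the nearest captives multiplies a bound on its profit by $e^{-\theta(b_k)}$, where $\theta(b)$ solves $b\theta e^{1+\theta}=1$. This holds for every pattern of overlap, every segmentation profile and every equilibrium (Theorem~\ref{thm:upper}). The exponent is sharp for every growth sequence, even if all consumers have the same willingness to pay (Theorem~\ref{thm:lower}). On geometrically growing chains of such consumers, private segmentation carries market power strictly farther than uniform pricing, by a factor that approaches $e$ as growth becomes fast. Public segmentation leaves the rate of decay unchanged (Theorem~\ref{thm:public}). Finally, we determine exactly which growth bounds can replace the assumption of finitely many firms in the zero-profit theorem (Theorem~\ref{thm:infinite}).

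\section{Model and Main Results}

A finite or countable set $N$ of firms sells a homogeneous good at zero cost. A consumer's type $(\omega,S)$ consists of her willingness to pay (WTP) $\omega\in[0,1]$ and the nonempty finite set $S\subseteq N$ of firms she considers. She is \emph{captive} if $|S|=1$. Types are distributed according to a measure $\mu$ under which each firm is considered by a finite mass. We call $(N,\mu)$ an \emph{economy}.

A \emph{segmentation profile} is a measurable map $\pi$ from types to $\Delta(\mathbb R^N)$. It draws a vector of messages for each consumer, and firm $i$ sees the $i$th coordinate. The profile is \emph{public} if all coordinates coincide. \emph{Uniform pricing} is the case of a constant message. A strategy is a measurable map $\sigma_i:\mathbb R\to\Delta(\mathbb R_+)$ from messages to prices, and firms randomize independently. A consumer buys from a cheapest firm in $S$ if its price is at most $\omega$. Ties are broken by an arbitrary measurable rule. We write $Q_i$ for the profit of firm $i$, and equilibrium means Nash equilibrium. The model of \citet{XZZ} is the case in which $N$ is finite and $S=N$.

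Two firms are \emph{rivals} if a positive mass of consumers considers both. Distance is measured in the graph of rivals. Fix a firm $o$, and let $C_k$ be the set of consumers who consider some firm within distance $k$ of $o$.

For $b\ge1$, let $\theta(b)>0$ be the solution of
\[
b\,\theta\,e^{1+\theta}=1 .
\]
The function $\theta$ is decreasing and $\theta(1)=0.2784\ldots$. Hence $b\theta(b)=e^{-1-\theta(b)}$ is increasing and lies in $[e^{-2},e^{-1}]$.

Given $0<M_0\le\dots\le M_r$, let $\hat M$ be the largest log-convex sequence below $M$, and put
\[
b_k=\frac{\hat M_k}{\hat M_{k-1}},\qquad \Theta(M)=\sum_{k=1}^r\theta(b_k).
\]
Then $1\le b_1\le\dots\le b_r$. Call $j$ a \emph{contact index} if $\hat M_j=M_j$. Both $0$ and $r$ are contact indices, and $\hat M$ is geometric between consecutive contact indices.

\begin{theorem}\label{thm:upper}
Let $r\ge1$ and $0<M_0\le\dots\le M_r$. Suppose that $\mu(C_k)\le M_k$ for $k\le r$, and that no firm within distance $r-1$ of $o$ has a positive mass of captives. Then in every equilibrium of every segmentation profile,
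\[
Q_o\le 2M_0\,e^{-\Theta(M)} .
\]
\end{theorem}

\begin{proof}
Let $\P$ be the joint measure of types, messages, prices and purchases. Put $z=\min\{\omega,\min_{j\in S}p_j\}$. Every sale takes place at price $z$.

Fix $a\in(0,1]$ and let firm $i$ replace its price $p_i$ by $\min\{p_i,a\}$. It now sells at $a$ to every consumer with $i\in S$ and $z>a$. It loses nothing on a consumer with $z\le a$, since either her prices are unchanged or she was not buying from $i$. The deviation is unprofitable, so
\begin{equation}\label{eq:cut}
a\,\P(i\in S,\ i\text{ does not sell},\ z>a)\le\int_{\{i\text{ sells}\}}(z-a)^+\,d\P .
\end{equation}
For $t\ge0$ define
\[
h_k(t)=\int_{C_k}(z-e^{-t})^+\,d\P .
\]
This function is Lipschitz, $h_k(0)=0$, and $h_k'(t)=e^{-t}\,\P(C_k,\ z>e^{-t})$ almost everywhere.

Let $k<r$. Almost every consumer in $C_k$ considers at least two firms, all within distance $k+1$ of $o$, and at least one of them does not sell to her. All customers of firms within distance $k+1$ lie in $C_{k+1}$. Summing \eqref{eq:cut} over these firms gives the first inequality below, and the second is immediate:
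\begin{equation}\label{eq:system}
h_k'\le h_{k+1}\quad(k<r),\qquad h_k'(t)\le M_ke^{-t}\quad(k\le r).
\end{equation}

Write $\theta_k=\theta(b_k)$, $T_k=\sum_{j>k}\theta_j$ and $w_k=\hat M_ke^{k-T_k}$. By the definition of $\theta$,
\[
w_{k+1}/w_k=b_{k+1}e^{1+\theta_{k+1}}=1/\theta_{k+1}.
\]
We claim that for every contact index $j$,
\begin{equation}\label{eq:claim}
h_k(T_j)\le w_ke^{-j}\qquad\text{for all }k\le j .
\end{equation}
This holds for $j=r$ because $T_r=0$. Suppose it holds for $j>0$, and let $i$ be the preceding contact index. For $t\ge T_j$ set
\[
\bar h_k(t)=w_k\exp\bigl(-j+(t-T_j)/\theta_j\bigr).
\]
Since $\hat M_j=M_j$ and $\theta_j<1$, we have $\bar h_j'\ge M_je^{-T_j}\ge h_j'$ on $[T_j,\infty)$. Hence $h_j\le\bar h_j$ there. If $k<j$ and $h_{k+1}\le\bar h_{k+1}$, then
\[
h_k'\le\bar h_{k+1}=\bar h_k/\theta_{k+1}\le\bar h_k/\theta_j=\bar h_k',
\]
so $h_k\le\bar h_k$ as well. Evaluating at $T_i=T_j+(j-i)\theta_j$ gives \eqref{eq:claim} for $i$.

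At $j=0$, \eqref{eq:claim} reads $h_0(\Theta)\le M_0e^{-\Theta}$. Therefore
\[
Q_o\le\int_{C_0}z\,d\P\le h_0(\Theta)+M_0e^{-\Theta}\le2M_0e^{-\Theta}. \qedhere
\]
\end{proof}

The proof bounds the total payment of the consumers in $C_0$. It uses only the incentives of firms within distance $r$, so more distant firms may collude or behave arbitrarily. If the total mass is finite and nobody is captive, we can take $M$ constant and let $r\to\infty$. All profits are then zero, which includes the theorem of \citet{XZZ}.

To show that the exponent is sharp, we use the simplest economies. In a \emph{chain of length $r$}, the firms are $o=0,1,\dots,r$ and every consumer has $\omega=1$. For $k<r$, \emph{market $k$} consists of a mass $m_k$ with $S=\{k,k+1\}$. Market $r$ consists of a mass $m_r$ of captives of firm $r$. An \emph{infinite chain} has a market $\{k,k+1\}$ for every $k\ge0$ and no captives. In both cases $\mu(C_k)\le m_0+\dots+m_k$.

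\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For every $r\ge1$ and every $0<M_0\le\dots\le M_r$, there are a chain of length $r$ with $m_0+\dots+m_k\le M_k$ for all $k$, a segmentation profile with finitely many messages, and an equilibrium in which
\[
Q_0\ge c_\varepsilon M_0\,e^{-(1+\varepsilon)\Theta(M)} .
\]
\end{theorem}

\begin{proof}
Inequality \eqref{eq:cut} concerns only price cuts, but an equilibrium must also deter price increases. Steps 1 and 2 reduce both requirements to inequalities on an array of numbers. Steps 3 to 6 construct the array.

\medskip\noindent\emph{Step 1: Best responses.}
We work with inverse prices $u=1/p$. Take a grid $1=u_0<u_1<\dots<u_n$, and put $u_{-1}=0$ and $\Delta_t=u_t-u_{t-1}$. A firm with message $t\ge1$ is to draw $u$ uniformly from the \emph{cell} $[u_{t-1},u_t]$. Only firm $r$ will receive message $0$, and it is then to charge $1$.

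Fix a firm and one of its messages $t$. Among the consumers who consider it and for whom it receives $t$, let $y_j$ be the mass for whom the rival receives $j$. Captives are counted in $y_0$. For $u>1$, demand is the linear interpolation of the values $y_0+\dots+y_s$ at the points $u_s$, and it is constant beyond $u_n$. Demand is at most $y_0$ at $u=1$ and is zero for $u<1$. Suppose that for some $\Pi\ge0$,
\begin{equation}\label{eq:obey}
\begin{cases}
y_0+\dots+y_s\le\Pi u_s&\text{for }s<t,\text{ with equality at }s=t-1,\\
y_j\le\Pi\Delta_j&\text{for }j\ge t,\text{ with equality at }j=t .
\end{cases}
\end{equation}
Then demand is at most $\Pi u$ everywhere, with equality at almost every prescribed price. So the prescription is a best response and earns $\Pi$. Note that \eqref{eq:obey} is preserved when pairs $(y,\Pi)$ are added.

\medskip\noindent\emph{Step 2: From an array to an equilibrium.}
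Let $0\le f_0\le\dots\le f_{r-1}$ be functions on $\{0,\dots,n\}$ that vanish at $0$ and satisfy
\begin{equation}\label{eq:avg}
f_k(t)\,(u_{t-1}-u_{s-1})\le\sum_{j=s}^{t-1}f_{k+1}(j)\Delta_j
\qquad(k\le r-2,\ 0\le s<t).
\end{equation}
We construct a chain and an equilibrium with
\begin{equation}\label{eq:output}
\begin{gathered}
Q_0\ge\sum_tf_0(t)\Delta_t,\qquad m_k\le\sum_tf_k(t)\Delta_tu_t\quad(k\le r-2),\\
m_{r-1},\,m_r\le2\sum_tf_{r-1}(t)u_t^2 .
\end{gathered}
\end{equation}

Put $\nu_{-1}=0$ and $\nu_k=f_k-\nu_{k-1}$ for $0\le k\le r-2$. Since $f_k$ is nondecreasing in $k$, induction gives $0\le\nu_k\le f_k$. Put $g_k=f_k$ for $k\le r-2$, $g_{r-1}=\nu_{r-2}$, $g_r=0$ and $f_r=f_{r-1}$. Then \eqref{eq:avg} holds for all $k\le r-1$ with $g_k$ on the left.

For $k\le r-1$ and $t\ge1$, choose numbers $a_{kt}(j)\in[0,f_{k+1}(j)\Delta_j]$ for $j<t$, with sum $g_k(t)u_{t-1}$. Make them as large as possible in the order $j=t-1,t-2,\dots$. The case $s=0$ of \eqref{eq:avg} shows that the sum can be reached. The other cases give
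\begin{equation}\label{eq:greedy}
\sum_{j\le s}a_{kt}(j)\le g_k(t)u_s\quad\text{for }s<t,\text{ with equality at }s=t-1 .
\end{equation}

A consumer in market $k<r$ is labelled by the messages of firms $k$ and $k+1$, in that order. The chain consists of the following consumers.
\begin{enumerate}
\item[(a)] In market $k\le r-2$, a mass $\nu_k(t)\Delta_t^2$ with label $(t,t)$, for each $t\ge1$.
\item[(b)] In market $k\le r-1$, a mass $\Delta_ta_{kt}(j)$ with label $(t,j)$, for each $j<t$.
\item[(c)] For each $v\in\{1,\dots,n\}$: in market $r-1$, a mass $f_{r-1}(v)\Delta_t\Delta_s$ with label $(t,s)$, for $1\le t\le v$ and $0\le s\le v$; and a mass $f_{r-1}(v)\Delta_s$ of captives with message $s$, for $0\le s\le v$.
\end{enumerate}
Since $a_{kt}(0)=0$, only firm $r$ receives message $0$.

Consider firm $k$ with message $t$. By \eqref{eq:greedy}, groups (a) and (b) satisfy the first line of \eqref{eq:obey} with $\Pi=g_k(t)\Delta_t$. They contribute $g_k(t)\Delta_t^2$ to $y_t$. To $y_j$ with $j>t$ they contribute
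\[
\Delta_ja_{k-1,j}(t)\le f_k(t)\Delta_t\Delta_j,
\]
or nothing if $k=0$. This proves \eqref{eq:obey} for $k\le r-2$.

For $k\in\{r-1,r\}$, group (c) adds $\Delta_t\Delta_j\sum_{v\ge\max\{t,j\}}f_{r-1}(v)$ to each $y_j$. Let $\Pi'=\Delta_t\sum_{v\ge t}f_{r-1}(v)$. The addition equals $\Pi'\Delta_j$ for $j\le t$. For $j>t$ it is at most $\Pi'\Delta_j-f_k(t)\Delta_t\Delta_j$, which leaves room for group (b). Thus \eqref{eq:obey} holds with $\Pi=g_k(t)\Delta_t+\Pi'$.

The prescriptions therefore form an equilibrium. Adding up profits and masses gives \eqref{eq:output}.

\medskip\noindent\emph{Step 3: The grid.}
We may assume $\varepsilon\le1$. Let $\eta=\varepsilon/10$. Let $\beta_k$ be the largest of the numbers $(1+\eta)^j$, $j\ge1$, that does not exceed $b_k$. If there is none, let $\beta_k=1+\eta$, and let $J$ be the number of these exceptional indices. Put
\[
\tilde M_k=M_0(1+\eta)^{-J}\beta_1\cdots\beta_k .
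\]
Since $\theta(2)>1/7$, we have $J\le7\Theta$. Also $\beta_k\ge b_k/(1+\eta)$, $\theta(b)$ is decreasing and $b\theta(b)$ is increasing. Hence
\begin{equation}\label{eq:round}
\tilde M_k\le M_k,\qquad\tilde M_0\ge M_0e^{-7\eta\Theta},\qquad\theta(\beta_k)\le(1+\eta)\theta(b_k).
\end{equation}

By Stirling's formula we can fix integers $L$ and then $H\ge L$, depending only on $\eta$, such that
\begin{equation}\label{eq:LH}
\frac{(1+\eta)^L(L/e)^L}{L!}\ge2,\qquad
\Bigl(1+\frac\tau H\Bigr)^{H}H^{-L}\binom HL\ge\frac{e^\tau}{2\,L!}\quad\text{for all }\tau\in[0,L].
\end{equation}
Split $\{1,\dots,r-1\}$ into \emph{blocks} of consecutive indices on which $\beta_k$ is constant. Each block has $L$ elements, except for at most one shorter block for each value of $\beta_k$. To a block $\{K-\ell+1,\dots,K\}$ with value $\beta$, assign
\[
\tau=\begin{cases}(1+\eta)L\,\theta(\beta)&\text{if }\ell=L,\\ L/\beta&\text{if }\ell<L.\end{cases}
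\]
In both cases $\beta\tau\le L$, and
\begin{equation}\label{eq:gain}
\Bigl(1+\frac\tau H\Bigr)^H\Bigl(\frac{\beta\tau}H\Bigr)^\ell\binom H\ell\ge1 .
\end{equation}
For $\ell<L$, this follows from $\binom H\ell\ge(H/\ell)^\ell$. For $\ell=L$, it follows from \eqref{eq:LH}, because $\beta\theta(\beta)=e^{-1-\theta(\beta)}$ gives $e^\tau(\beta\tau)^L\ge(1+\eta)^L(L/e)^L$.

Set $u_1=2$. Then go through the blocks in decreasing order of $K$, and give each block the next $H$ cells, with $u_t=(1+\tau/H)u_{t-1}$. The values of $\tau$ for the short blocks sum to at most $L\sum_{j\ge1}(1+\eta)^{-j}=L/\eta$. By \eqref{eq:round},
\begin{equation}\label{eq:length}
u_n\le2\exp\bigl((1+\eta)^2\Theta+L/\eta\bigr).
\end{equation}

\medskip\noindent\emph{Step 4: The array.}
For a cell $t\ge2$, let $K(t)$ be the largest index in its block, and let $U(t)$ be the left endpoint of the block's first cell. Put $K(1)=r-1$ and $U(1)=1$. For $t\ge1$ define
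\[
c_k(t)=\frac{e^L\tilde M_{\min\{k+1,K(t)\}}}{U(t)^2},\qquad
Af(t)=\frac1{u_{t-1}}\sum_{j<t}f(j)\Delta_j .
\]
The cap $c_k(t)$ is nonincreasing in $t$ and nondecreasing in $k$. For $k\le r-2$, let $t_k$ be the first cell of the block containing $k+1$. Set $f_{r-1}(0)=0$ and $f_{r-1}(t)=c_{r-1}(t)$ for $t\ge1$. For $k=r-2,\dots,0$, set
\[
f_k(t)=\begin{cases}0&\text{if }t<t_k,\\ \min\{c_k(t),\,Af_{k+1}(t)\}&\text{if }t\ge t_k.\end{cases}
\]
As $t_k$ is nonincreasing in $k$, downward induction gives $f_k\le f_{k+1}$.

We claim that for $t\ge1$,
\begin{equation}\label{eq:shape}
f_k(t)<c_k(t)\quad\Longrightarrow\quad f_k(j)\le f_k(t)\text{ for all }j<t .
\end{equation}
This is vacuous for $k=r-1$. Assume it for $k+1$. Then
\[
f_{k+1}(t)\ge\min\{c_{k+1}(t),Af_{k+1}(t)\}\ge f_k(t).
\]
Now $Af_{k+1}(t+1)$ is a weighted average of $Af_{k+1}(t)$ and $f_{k+1}(t)$, so it is at least $f_k(t)$. Suppose $f_k(t+1)<c_k(t+1)$. Then either $t+1<t_k$ and $f_k(t)=0$, or $f_k(t+1)=Af_{k+1}(t+1)$. In both cases $f_k(t)\le f_k(t+1)<c_k(t)$. Iterating proves \eqref{eq:shape} for $k$.

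We can now verify \eqref{eq:avg}. Write $\gamma=f_k(t)$. The case $s=0$ says that $\gamma\le Af_{k+1}(t)$, which holds by definition. Let $s\ge1$. If $f_{k+1}\ge\gamma$ on $\{s,\dots,t-1\}$, the inequality is clear. Otherwise $f_{k+1}(j)<\gamma\le c_{k+1}(j)$ for some $j$ in this set. By \eqref{eq:shape}, $f_{k+1}<\gamma$ on $\{0,\dots,s-1\}$. Subtracting these terms from the case $s=0$ gives \eqref{eq:avg}.

\medskip\noindent\emph{Step 5: Profit.}
Let $F_k(t)=\sum_{j\le t}f_k(j)\Delta_j$. We have $F_{r-1}(1)\ge\tilde M_{r-1}/u_1$. Consider a block $\{K-\ell+1,\dots,K\}$ with cells $d+1,\dots,d+H$, and suppose that
\[
F_K(d)\ge q:=\tilde M_K/u_d .
\]
Put $\delta=\tau/H$. On these cells $\Delta_t=\delta u_{t-1}\ge\delta u_d$. So for $1\le j\le\ell$,
\[
f_{K-j}(t)\Delta_t\ge\delta\min\bigl\{e^L\beta^{1-j}q,\ F_{K-j+1}(t-1)\bigr\}.
\]
For $1\le h\le H$ we have
\[
\delta^{j-1}\binom{h-1}{j-1}\le\frac{\tau^{j-1}}{(j-1)!}\le e^L\beta^{1-j}.
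\]
Induction on $j$, using $\sum_{i=1}^h\binom{i-1}{j-1}=\binom hj$, therefore gives
\[
F_{K-j}(d+h)\ge q\,\delta^j\binom hj\qquad(0\le j\le\ell,\ 0\le h\le H).
\]
By \eqref{eq:gain}, $F_{K-\ell}(d+H)\ge\tilde M_{K-\ell}/u_{d+H}$. This is the hypothesis for the next block. After the last block we obtain
\begin{equation}\label{eq:profit}
Q_0\ge F_0(n)\ge\tilde M_0/u_n .
\end{equation}

\medskip\noindent\emph{Step 6: Market sizes.}
Below, $C$ denotes constants that depend only on $\eta$. Since every $\beta_j\ge1+\eta$, we have $\sum_{j\le k}\tilde M_j\le C\tilde M_k$.

Within a block, $u_t\le e^LU(t)$, and the cells have total length at most $\tau e^LU(t)$. The block thus contributes at most $e^{3L}\tau\tilde M_{\min\{k+1,K\}}$ to $\sum_tf_k(t)\Delta_tu_t$. Let $k\le r-2$. Blocks before the one containing $k+1$ contribute nothing. For that block, $\tau\tilde M_{k+1}\le L\tilde M_k$. Later blocks have $\tau\le L$ and distinct values $K\le k$. Hence $m_k\le C\tilde M_k$ by \eqref{eq:output}. Similarly,
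\[
\sum_tf_{r-1}(t)u_t^2\le4e^L\tilde M_{r-1}+He^{3L}\sum_{K\le r-1}\tilde M_K\le C\tilde M_{r-1}.
\]
It follows that $m_0+\dots+m_k\le CM_k$ for all $k\le r$. Divide all masses by this $C$, which preserves the equilibrium. Since $(1+\eta)^2+7\eta\le1+\varepsilon$, the theorem follows from \eqref{eq:round}, \eqref{eq:length} and \eqref{eq:profit}.
\end{proof}

The construction can be placed inside any economy with $\omega\equiv1$ that contains the chain's consumers. Give the remaining non-captive consumers one new public message, at which all firms charge $0$. Give the remaining captives another, at which all firms charge $1$. We call this \emph{padding}. It yields a single decay rate for a large class of networks.

\begin{corollary}\label{cor:poly}
Fix $\kappa,K,d>0$. Consider an economy with $\omega\equiv1$ and $|S|\le2$, in which each consideration set has mass zero or at least $\kappa$, and $\mu(C_k)\le K(k+1)^d$ for all $k$. Let $r$ be the distance from $o$ to the nearest firm with captives. The supremum of $Q_o$ over segmentation profiles and equilibria is
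\[
e^{-(\theta(1)+o(1))r}=(0.7569\ldots+o(1))^r
\]
as $r\to\infty$, uniformly over such economies.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $M_k\equiv K(r+1)^d$. For the lower bound, apply Theorem~\ref{thm:lower} with $M_k\equiv\kappa$, place the chain along a shortest path to the captives, and pad.
\end{proof}

The next result shows that these rates require firms to hold different information.

\begin{theorem}\label{thm:public}
Fix $b\ge1$ and let $\lambda=\frac12\bigl(1+\sqrt{1+4/b}\bigr)$. Consider the chain of length $r$ with $m_k=b^k$ for $0\le k\le r$.
\begin{enumerate}
\item[(i)] Under uniform pricing, there is an equilibrium with $Q_0\ge\lambda^{-r-1}$.
\item[(ii)] Under any public segmentation profile, every equilibrium has $Q_0\le\lambda^{-r}$.
\item[(iii)] The supremum of $Q_0$ over all segmentation profiles and equilibria is $e^{-(\theta(b)+o(1))r}$ as $r\to\infty$.
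\end{enumerate}
The ratio of exponents $(\log\lambda)/\theta(b)$ lies strictly between $1$ and $e$, and tends to $e$ as $b\to\infty$.
\end{theorem}

\begin{proof}
(i) For later use, take any finite or infinite chain with positive market sizes and $\sum_k\rho_k<\infty$, where $\rho_k=m_{k-1}/m_k$. Define
\[
x_0=1,\qquad x_k=\frac1{1+\rho_kx_{k-1}},\qquad v_k=\prod_{j>k}\frac1{x_j}<\infty .
\]
Let firm $k$ draw its inverse price uniformly from $[v_{k+1},v_k]$ with probability $x_k$, and from $[v_k,v_{k-1}]$ otherwise. In a finite chain, the first interval of firm $r$ is the point $1$.

For $u>1$, the demand of firm $k$ interpolates linearly between the values
\[
0,\qquad m_kx_{k+1},\qquad m_k,\qquad m_k+m_{k-1}x_{k-1},\qquad m_k+m_{k-1}
\]
at $v_{k+2},v_{k+1},v_k,v_{k-1},v_{k-2}$, omitting points that do not exist. It is constant outside these points. The middle three values lie on the line $m_ku/v_k$. The last lies weakly below it, because $1/(x_kx_{k-1})=1/x_{k-1}+\rho_k\ge1+\rho_k$. Demand at $u=1$ is at most its limit from the right. So the strategies form an equilibrium, and
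\begin{equation}\label{eq:uniform}
Q_k=m_k/v_k>0\qquad\text{for all }k .
\end{equation}
Now let $\rho_k=1/b$. The products $D_k=\prod_{j\le k}x_j^{-1}$ satisfy $D_k=D_{k-1}+D_{k-2}/b$, with $D_{-1}=D_0=1$. As $\lambda^2=\lambda+1/b$, we get $1/Q_0=D_r\le\lambda^{r+1}$.

\medskip
(ii) We first bound $Q_0$ in any uniform-pricing equilibrium of a finite chain with arbitrary positive sizes $m_0,\dots,m_r$. For $a\in[0,1]$ put
\[
R_k(a)=a\Pr(p_k\ge a),\qquad V_k(a)=m_kR_{k+1}(a)+m_{k-1}R_{k-1}(a),
\]
where $R_{r+1}(a)=a$ and the second term is absent for $k=0$. Firm $k$ earns at most $V_k(a)$ at price $a$, and approaches $V_k(a)$ by pricing just below $a$. The function $V_k$ is upper semicontinuous, so $Q_k=\max V_k$.

We have $Q_r\ge m_r$. If $Q_{k+1}>0$, the prices of firm $k+1$ are bounded away from zero, so $Q_k>0$. Thus all profits are positive, and every price in the support of firm $k$ lies in $(0,1]$ and maximizes $V_k$. Rivals have no common atom, since each would have to win all ties there. Let $s_k$ be the top of the support of firm $k$, and let $y_k=Q_k/m_k$. We establish three facts.

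First, $s_0\le\dots\le s_r$ and $y_k=R_{k+1}(s_k)=\max R_{k+1}$. Suppose the second term of $V_k(s_k)$ vanishes, as it does for $k=0$. Then $y_k=R_{k+1}(s_k)$, and this is the maximum because $m_kR_{k+1}\le V_k$. If $k<r$, then $y_k>0$ implies that either $s_{k+1}>s_k$, or $s_{k+1}=s_k$ is an atom of firm $k+1$. In both cases $R_k(s_{k+1})=0$, which continues the induction. In particular $y_r=1$.

Second, $R_{k+2}(a)=a$ for $a\le s_k$ and $k\le r-1$. This is true by definition for $k=r-1$. If it is true for some $k\ge1$, then for $a<s_{k-1}$ the first fact gives
\[
V_{k+1}(a)=m_{k+1}a+m_kR_k(a)<V_{k+1}(s_{k-1}).
\]
So firm $k+1$ never prices below $s_{k-1}$, which is the statement for $k-1$.

Third, $y_{k+1}=s_k$ for $k\le r-1$. Since $s_k$ maximizes $R_{k+1}$ and the maximum is positive, firm $k+1$ puts positive probability on every interval $[s_k,s_k+\epsilon)$. Suppose firm $k$ had an atom at $s_k$. Then firm $k+1$ would have none, and $V_{k+1}$ would be below its maximum just to the right of $s_k$, a contradiction. Hence $Q_{k+1}=V_{k+1}(s_k)=m_{k+1}s_k$.

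For $k\ge2$, these facts turn $Q_k\ge V_k(s_{k-2})$ into
\[
y_k\ge y_{k-1}+\rho_ky_{k-2}.
\]
The same holds for $k=1$ with $y_{-1}=y_0$. Indeed, firm $0$ never prices below $y_0$, so $V_1(y_0)=(m_1+m_0)y_0$. Put $\xi_k=y_{k-1}/y_k$. Then $\xi_0=1$, and for $k\ge1$ we have $\xi_k\in(0,1)$ and $\rho_k\le(1-\xi_k)/(\xi_k\xi_{k-1})$. Therefore
\[
Q_0=m_0\prod_{k=1}^r\xi_k,\qquad\frac{m_0}{m_r}\le\prod_{k=1}^r\frac{1-\xi_k}{\xi_k^2}.
\]
Let $\alpha=(\lambda-1)/(2\lambda-1)\in(0,\frac12)$. The function $\xi^{1-2\alpha}(1-\xi)^\alpha$ is maximized at $\xi=1/\lambda$, where it equals $\lambda^{-1}b^{-\alpha}$. Hence
\begin{equation}\label{eq:concave}
Q_0\le\lambda^{-r}b^{-\alpha r}\,m_0^{1-\alpha}m_r^\alpha .
\end{equation}
If some $m_k$ is zero, firm $0$ is cut off from the captives and $Q_0=0$ by Theorem~\ref{thm:upper}. So \eqref{eq:concave} holds for all nonnegative sizes.

A public profile splits the chain into segments, one for each message. Each segment is a chain whose sizes are the densities of the markets at that message. The strategies form a uniform-pricing equilibrium in almost every segment, since it suffices to test the countably many deviations to rational prices. Integrate \eqref{eq:concave} over messages. By H\"older's inequality, the integral of $m_0^{1-\alpha}m_r^\alpha$ is at most $b^{\alpha r}$. This proves (ii).

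\medskip
(iii) Apply Theorem~\ref{thm:upper} with $M_k=(r+1)b^k$, and Theorem~\ref{thm:lower} with $M_k=b^k$ followed by padding.

Finally, let $\phi(x)=bxe^{1+x}$, so that $\phi(\theta(b))=1$. Using $b\lambda(\lambda-1)=1$ and $1<\lambda<e$,
\[
\phi(\log\lambda)=\frac{e\log\lambda}{\lambda-1}\ge\frac e\lambda>1,\qquad
\phi\Bigl(\frac{\log\lambda}e\Bigr)=b\lambda^{1/e}\log\lambda<1 .
\]
So the ratio lies in $(1,e)$. As $b\to\infty$, we have $b\log\lambda\to1$ and $b\theta(b)\to1/e$.
\end{proof}

We now remove the captives and allow infinitely many firms. For an infinite sequence $0<M_0\le M_1\le\cdots$, again let $\hat M$ be the largest log-convex sequence below $M$.

\begin{theorem}\label{thm:infinite}
\begin{enumerate}
\item[(i)] Suppose that
\begin{equation}\label{eq:DC}
\sum_{k\ge1}\frac{\hat M_{k-1}}{\hat M_k}=\infty .
\end{equation}
Then in every economy with no captives and $\mu(C_k)\le M_k$ for all $k$, every equilibrium of every segmentation profile has $Q_o=0$.
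\item[(ii)] If \eqref{eq:DC} fails, there is an infinite chain with $\mu(C_k)\le M_k$ for all $k$ that has a uniform-pricing equilibrium in which every firm earns positive profit.
\item[(iii)] There is an infinite chain in which all profits are zero in every uniform-pricing equilibrium, while a public profile with two messages has an equilibrium in which all profits are positive.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\hat M^{(r)}$ be the largest log-convex sequence below $(M_0,\dots,M_r)$. For fixed $k$, the number $\hat M^{(r)}_k$ is nonincreasing in $r$ and at least $\hat M_k\ge M_0$. The limit sequence is log-convex and lies below $M$, so it equals $\hat M$. By Fatou's lemma and $\theta(b)\ge e^{-2}/b$, condition \eqref{eq:DC} gives $\Theta(M_0,\dots,M_r)\to\infty$. Now apply Theorem~\ref{thm:upper}.

\medskip
(ii) If the series converges, then $\hat M_k/\hat M_{k-1}\to\infty$. Hence $\sum_{j\le k}\hat M_j\le C\hat M_k$ for some $C$ and all $k$. Take $m_k=\hat M_k/C$ and use \eqref{eq:uniform}.

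\medskip
(iii) We need one more consequence of \eqref{eq:cut}. Let $B$ be a finite set of firms. Let $E$ be a set of non-captive consumers of mass $m$ who consider only firms in $B$. Suppose that the firms in $B$ collect at most $c\in(0,m]$ from consumers outside $E$. Summing \eqref{eq:cut} over $B$ shows that $h(t)=\int_E(z-e^{-t})^+d\P$ satisfies $h'\le h+c$. Thus $h(t)\le ce^t$, and
\begin{equation}\label{eq:sqrt}
\int_Ez\,d\P\le\min_{t\ge0}\,(ce^t+me^{-t})=2\sqrt{cm}.
\end{equation}

Let $m_k=(k!)^2$, except that for $k=3,6,9,\dots$ we choose $m_k\ge(k!)^2$ below. Give a mass $(k!)^2$ of each market one public message, and pad. Since $\sum k^{-2}<\infty$, \eqref{eq:uniform} gives an equilibrium in which all profits are positive.

Now consider uniform pricing. Fix $k\in\{3,6,\dots\}$, put $c=m_{k-1}+m_{k+1}$, and take $m_k\ge c$. Apply \eqref{eq:sqrt} to $B=\{k,k+1\}$ and market $k$. It gives $Q_{k+1}\le3\sqrt{cm_k}$. Firm $k+1$ can charge any $a\in(0,1]$, so
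\[
a\Pr(p_k>a)\le3\sqrt{c/m_k}.
\]
Payments in market $k-1$ are therefore at most
\[
m_{k-1}\int_0^1\min\bigl\{1,\,3a^{-1}\sqrt{c/m_k}\bigr\}\,da ,
\]
which tends to zero as $m_k\to\infty$. Next apply \eqref{eq:sqrt} to $B=\{0,\dots,k-1\}$ and markets $0,\dots,k-2$. For $m_k$ large enough, payments in these markets total at most $1/k$ in every equilibrium, whatever sizes are chosen later. Choosing $m_3,m_6,\dots$ in turn in this way forces all payments to be zero.
\end{proof}

For example, a bound $M_k=K^{k+1}k!$ with $K\ge1$ forces zero profit, while $M_k=(k!)^{1+\varepsilon}$ does not. In particular, all profits are zero in an economy without captives if each firm's number of rivals and mass of potential customers are uniformly bounded.

\section{Discussion and Future Work}

\citet{JS} prove the Bertrand paradox for correlated equilibrium, and \citet{XZZ} extend it to arbitrary segmentation profiles, that is, to Bayes correlated equilibrium \citep{BM}. In both papers every consumer compares all firms. The deviation behind \eqref{eq:cut} is the one used by \citet{XZZ}. It is also the uniform price cut of \citet{BBM}, who obtain a tight bound on prices over all information structures when identical firms face consumers with a random number of quotes. Their bound shows that a few captives can raise prices substantially, and \eqref{eq:sqrt} is an estimate of that kind. Our results concern economies in which firms differ in their distance from the captives.

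The closest work on networks is \citet{BLN}. They assume uniform pricing, bound profits in terms of the network, and solve lines and trees with one captive market. The uniform-pricing equilibrium of a finite chain, with its Fibonacci recursion, is theirs; we rederived what we need in the proof of Theorem~\ref{thm:public}. \citet{AV} study general consideration patterns and \citet{HS} study the complexity of network equilibria, both under uniform pricing. For public segmentation in a duopoly with captives, see \citet{Tekdir} and the references there. In the proof of Theorem~\ref{thm:lower}, group (c) pools copies of the duopoly equilibrium of \citet{Narasimhan}. Restarting a linear recursion on blocks, as in Step 5, is a standard device in the study of spreading speeds.

Condition \eqref{eq:DC} is the Denjoy--Carleman condition \citep[Section 1.3]{Hormander}. It says when a smooth function whose $k$th derivative is bounded by $M_k$ is determined by its Taylor series at a point. The link is \eqref{eq:system}, in which moving one step outward in the network plays the role of taking a derivative. Our comparison argument follows the idea of \citet{Bang}, with weights chosen to give the exact exponent.

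Three questions remain open. First, Theorems~\ref{thm:upper} and~\ref{thm:infinite} are sharp over the class of economies with a given growth bound, and Corollary~\ref{cor:poly} and Theorem~\ref{thm:public} give the exponent for particular economies. We do not have a formula for an arbitrary given network. Second, our lower bounds use consumers who compare at most two firms. The sharp rate when non-captive consumers compare three or more is not determined here. Third, Theorem~\ref{thm:lower} constructs one equilibrium. It would be useful to know how far segmentation can carry market power when high prices must arise in every equilibrium.

\end{document}
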